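# Recognizing X-type graphs on simplicial polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** An orientation of the graph of a polytope that comes from a linear program is acyclic, is a unique sink orientation, and has the Holt-Klee and shelling properties. An orientation with the first three properties but not the fourth is called an X-type graph. Avis, Miyata and Moriyama constructed infinite families of X-type graphs and showed that the shelling property can be tested on a single topological sort. We ask how hard this test is, and on which polytopes it can fail. We answer both questions for simplicial polytopes. First, a simplicial $d$-polytope with $d\ge4$ has an X-type graph if and only if it is not stacked. On stacked polytopes, the first three properties already characterize the orientations that come from linear programs. Second, recognizing X-type graphs on simplicial $d$-polytopes takes polynomial time for $d\le4$ and is coNP-complete for every fixed $d\ge5$. In particular, under the usual recursive definition of shelling, it is NP-complete to decide whether a *given* facet ordering of a simple 5-polytope is a shelling.

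**Keywords:** polytopal digraphs, shellability, stacked polytopes, NP-completeness

## 1 Introduction

A *polytopal digraph* $G(P)$ is a convex $d$-polytope $P$ together with an orientation of its graph. Our terminology, including the definition of shelling, follows Ziegler [16]. We consider five properties of $G(P)$.

- *Acyclicity*: there is no directed cycle.
- *Unique sink orientation (USO)*: every non-empty face has exactly one source and one sink.
- *Holt-Klee property* [8]: $G(P)$ is a USO, and the source and sink of every $k$-face are joined within that face by $k$ internally disjoint directed paths.
- *Shelling property* [2]: some topological sort, read as a facet ordering of the polar polytope $P^*$, is a shelling.
- *LP digraph*: the orientation is induced by a linear function on some polytope combinatorially equivalent to $P$.

LP digraphs have the first four properties. Mihalisin and Klee [12] proved that the first three characterize LP digraphs when $d=3$. Develin [5] showed that this fails for crosspolytopes of dimension at least 4, whose LP digraphs are characterized by the shelling property instead.

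**Definition 1** ([1]). An *X-type graph* is an acyclic USO that has the Holt-Klee property and lacks the shelling property.

There are no X-type graphs when $d\le3$ or when $P$ is simple [2]. Avis, Miyata and Moriyama [1] gave examples with $n$ vertices for all $d\ge4$ and $n\ge d+2$. They also proved that if one topological sort gives a shelling, then all do. This leads to two recognition questions. Can we tell which polytopes carry an X-type graph? And since only one ordering has to be examined, can we tell efficiently whether a given digraph is of X-type?

We settle both for simplicial polytopes. The first answer also determines all simplicial polytopes for which the Mihalisin-Klee theorem remains true.

**Theorem 2.** For a simplicial $d$-polytope $P$ with $d\ge4$, the following are equivalent.

1. $P$ is stacked.
2. Every acyclic USO of $P$ with the Holt-Klee property is an LP digraph.
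3. $P$ has no X-type graph.

By the lower bound theorem and its equality case [10], a simplicial $d$-polytope with $d\ge4$ and $n$ vertices therefore has an X-type graph exactly when it has more than $dn-\binom{d+1}{2}$ edges.

The second question has a quite different answer. An input polytope is given by rational vertex coordinates. In fixed dimension its face lattice can then be computed in polynomial time.

**Theorem 3.** Fix $d$. Deciding whether an acyclic USO with the Holt-Klee property on a simplicial $d$-polytope has the shelling property takes polynomial time if $d\le4$, and is NP-complete if $d\ge5$. Hence recognizing X-type graphs on simplicial $d$-polytopes is polynomial for $d\le 4$ and coNP-complete for $d\ge5$.

The proof also gives the following. A *partial shelling* is a sequence of facets that satisfies the shelling condition at each of its steps.

**Corollary 4.** The following problems are NP-complete.

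1. For fixed $d\ge5$, decide whether a given facet ordering of a simple $d$-polytope is a shelling.
2. Decide whether a given partial shelling of a simple 4-polytope can be completed.

For simplicial complexes, a given facet ordering is easy to check [9]. Deciding whether a shelling *exists* is NP-complete, by a theorem of Goaoc, Paták, Patáková, Tancer and Wagner [7] (see also [15]). Paták and Tancer [13] proved this even for triangulated 3-balls. In our setting the complex is the boundary of a convex polytope, so a shelling always exists [3], and it is the check itself that is hard. Ziegler [17] showed that partial shellings of 4-polytopes can get stuck. Corollary 4 shows that it is hard to predict when they do.

Theorem 2 is proved in Sections 3 and 4, and Theorem 3 in Section 5.

## 2 Preliminaries

An ordering $F_1,\dots,F_n$ of the facets of a polytope is a *shelling* if the facets are points, or if for each $j>1$ the set $F_j\cap\bigcup_{i<j}F_i$ is the union of a non-empty initial segment of some shelling of $F_j$ [16, Definition 8.1 and Remark 8.3].

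**Notation:** Let $P$ be a simplicial $d$-polytope with vertex set $V=V(P)$. We write $P/v$ for the vertex figure at $v$, and identify its vertices with the neighbours of $v$. An ordering of $V$ orients each edge towards its later end, and $N^-(v)$ denotes the set of earlier neighbours of $v$. The ordering is *good* if it corresponds to a shelling of $P^*$. A set of vertices is *initial* if it is an initial segment of some good ordering. The set $V$ is initial by [3].

The facet of $P^*$ corresponding to $v$ is polar to $P/v$, and it meets only the facets corresponding to neighbours of $v$. So every ordering is good when $d=1$. For $d\ge2$, an ordering is good if and only if every vertex $v$ other than the first satisfies

$$N^-(v)\text{ is non-empty and initial in }P/v. \tag{1}$$

This condition depends only on the orientation, in agreement with [1].

For $X\subseteq V$, let $P[X]$ be the subcomplex of the boundary of $P$ induced by $X$. We call $X$ *connected* if $P[X]$ is connected. We call it *trivial* if it is non-empty and the reduced rational homology of $P[X]$ vanishes. For $\emptyset\ne X\ne V$, Alexander duality gives

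$$\tilde H_i(P[X])\cong\tilde H^{\,d-2-i}(P[V\setminus X]). \tag{2}$$

In particular, the complement of a trivial set is trivial. A segment of an ordering is *proper* if it is neither empty nor all of $V$.

**Lemma 5.** An acyclic orientation of a simplicial $d$-polytope, $d\ge3$, is a USO with the Holt-Klee property if and only if it has a unique source $s$, a unique sink $t$, and $d$ internally disjoint directed paths from $s$ to $t$. Such paths always exist if $s$ and $t$ are adjacent.

*Proof:* Each proper face carries a transitive tournament, which satisfies both conditions. If $st$ is an edge, its link has at least $d-1$ vertices $u$, and we take the paths $s\to t$ and $s\to u\to t$. $\Box$

The next lemma is a form of the $st$-numbering theorem of Lempel, Even and Cederbaum [11].

**Lemma 6.** Let the vertices of a 2-connected graph be partitioned into connected sets $X\ni s$ and $Y\ni t$. Then there is an ordering from $s$ to $t$ in which $X$ is an initial segment and all initial and final segments are connected.

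*Proof:* Suppose $Y\ne\{t\}$. Since $t$ is not a cut vertex, some $y\in Y\setminus\{t\}$ has a neighbour in $X$. Choose such a $y$ for which the component $C$ of $t$ in $Y\setminus\{y\}$ is largest.

Any other component would contain a vertex $y'$ with a neighbour in $X$, since $y$ is not a cut vertex. The component of $t$ in $Y\setminus\{y'\}$ would then contain $C\cup\{y\}$, contradicting the choice of $y$. So $Y\setminus\{y\}$ is connected. Moving $y$ to $X$ and repeating orders $Y$. The symmetric procedure orders $X$ backwards. $\Box$

**Lemma 7.** Let $P$ be a simplicial $d$-polytope.

(a) In a good ordering, every proper initial segment is trivial, and every vertex except the last has a later neighbour.

(b) If $d\le4$, every ordering whose proper initial segments are trivial is good.

*Proof:* We use induction on $d$, the case $d=1$ being clear. Let the ordering be $v_1,\dots,v_n$, and put $X_j=\{v_1,\dots,v_j\}$. The complex $P[X_j]$ arises from $P[X_{j-1}]$ by attaching a cone over $L_j=(P/v_j)[N^-(v_j)]$. If $X_{j-1}$ is trivial, the Mayer-Vietoris sequence gives

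$$\tilde H_i(P[X_j])\cong\tilde H_{i-1}(L_j). \tag{3}$$

(a) Suppose $X_{j-1}$ is trivial. By (1) and induction, $N^-(v_j)$ is either trivial in $P/v_j$ or contains all neighbours of $v_j$. In the first case $X_j$ is trivial by (3). In the second case $\tilde H_{d-1}(P[X_j])\ne0$, which forces $j=n$.

(b) By (3), $N^-(v_j)$ is trivial in $P/v_j$ for $1<j<n$. So it suffices to show that a trivial set $X$ in a simplicial $(d-1)$-polytope is initial. This is clear for $d=2$. For $d=3,4$, both $X$ and its complement are connected, and we take the ordering given by Lemma 6. In a sphere of dimension 1 or 2, a connected set with non-empty connected complement is trivial by (2). So this ordering is good by induction. $\Box$

## 3 Simplicial polytopes with X-type graphs

A polytope is *stacked* if it is obtained from a simplex by repeatedly placing a shallow pyramid on a facet. The following criterion is due to Kalai [10]. We include a short proof.

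**Lemma 8.** If a simplicial $d$-polytope $P$ with $d\ge4$ is not stacked, then some $P[X]$ is a sphere of dimension $j$ with $1\le j\le d-3$.

*Proof:* Suppose there is no such $X$. Then the graph of $P$ is chordal, and every clique with at most $d-1$ vertices is a face. We show by induction on $|V|$ that these two conditions force $P$ to be stacked.

A chordal graph has a vertex $v$ whose neighbours form a clique [6]. Any $d-2$ vertices of $P/v$ then form a face. Since $d-2>\lfloor(d-1)/2\rfloor$, Radon's theorem shows that $P/v$ is a simplex. So $v$ has exactly $d$ neighbours.

Unless $P$ is a simplex, it is therefore obtained by placing a pyramid with apex $v$ on a facet of the simplicial polytope $P'=\operatorname{conv}(V\setminus\{v\})$. Apart from that facet, the boundary complex of $P'$ is $P[V\setminus\{v\}]$. Hence $P'$ inherits both conditions and is stacked. $\Box$

**Proposition 9.** Every simplicial $d$-polytope with $d\ge4$ that is not stacked has an X-type graph.

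*Proof:* Take $X$ from Lemma 8. It is connected. Its complement is connected by (2), because $j\ne d-2$. Choose an edge $st$ with $s\in X$ and $t\notin X$, and apply Lemma 6.

The resulting acyclic orientation has unique source $s$ and unique sink $t$. By Lemma 5 it is a USO with the Holt-Klee property. Its proper initial segment $X$ is not trivial, so it lacks the shelling property by Lemma 7(a). $\Box$

## 4 LP orientations of stacked polytopes

On a stacked polytope, even the values of the objective function can be prescribed.

**Proposition 10.** Let $P$ be a stacked $d$-polytope with $d\ge3$. Let $h:V\to\mathbb R$ be injective, and suppose that orienting the edges by increasing $h$ gives a USO with the Holt-Klee property. Then $P$ has a realization in which every vertex $v$ has last coordinate $h(v)$.

*Proof:* We use induction on $|V|$. The claim is clear for a simplex. Otherwise the stacking triangulates $P$ by $m\ge2$ simplices of dimension $d$, glued along facets in the pattern of a tree. Each leaf of the tree has a vertex lying in no other simplex. Let $s$ and $t$ be the source and the sink.

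***Case 1:*** *One of these leaf vertices, $v$, is neither $s$ nor $t$.*

Deleting $v$ gives a stacked polytope $P'$ in which the neighbours of $v$ form a facet $\sigma$. The vertex $v$ has both incoming and outgoing edges, and any path $u\to v\to u'$ can be replaced by the edge $u\to u'$. So $s$ and $t$ remain the only source and sink. Either they are adjacent, or this shortcut leaves $d$ disjoint paths between them. By Lemma 5, the induction hypothesis applies to $P'$.

In the resulting realization, $\sigma$ is not horizontal and has a relative interior point at height $h(v)$. We obtain $v$ by moving this point slightly outwards in a horizontal direction.

***Case 2:*** *The tree is a path $T_1,\dots,T_m$, with $s$ only in $T_1$ and $t$ only in $T_m$.*

Each set $\sigma_i=T_i\cap T_{i+1}$ has $d$ vertices and separates $s$ from $t$. Fix $d$ disjoint directed paths from $s$ to $t$. Each path meets each $\sigma_i$ exactly once. Every vertex other than $s,t$ lies in some $\sigma_i$, and we give it the *colour* $c\in\{1,\dots,d\}$ of its path.

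For $1<i<m$, the set $\sigma_i$ arises from $\sigma_{i-1}$ by replacing a vertex $a_i$ with a vertex $b_i$ of the same colour. As $\sigma_{i-1}$ separates $s$ from $b_i$, the path of that colour visits $a_i$ before $b_i$. Thus $h(a_i)<h(b_i)$.

Define $\psi=0$ on $\sigma_1$, and successively
$$\psi(b_j)=\psi(a_j)+j\,\bigl(h(b_j)-h(a_j)\bigr)\qquad(1<j<m).$$
In the step from $a_j$ to $b_j$, the function $\psi-ih$ decreases if $j<i$, is constant if $j=i$, and increases if $j>i$. Therefore, for $1<i<m$,

$$\text{on each colour class, }\psi-ih\text{ is minimal exactly at the vertices of }T_i. \tag{4}$$

We work in the $d$-dimensional affine space of points $(y,z)\in\mathbb R^d\times\mathbb R$ with $\sum_k y_k=1$. Every vertex $v$ gets $z=h(v)$. The vertices $s$ and $t$ get $y=(1/d,\dots,1/d)$. A vertex $v$ of colour $c$ gets $y_k=\varepsilon\psi(v)$ for all $k\ne c$, which determines $y_c$.

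The facets of $P$ are the sets $T_{i,k}$ obtained from $T_i$ by deleting its vertex of colour $k$. Here $k$ is arbitrary if $i\in\{1,m\}$, and differs from the colour of $a_i$ otherwise. We show that for small $\varepsilon>0$ each $T_{i,k}$ is a facet of the convex hull of our points.

Let $1<i<m$, and consider
$$f=y_k/\varepsilon-\mu z-\sum_{c\ne k}\gamma_c\,y_c .$$
Requiring $f=0$ on $T_{i,k}$ gives $d$ linear equations in the $d$ unknowns $\mu,\gamma_c$. As $\varepsilon\to0$, the equation for a vertex $v$ of colour $c$ tends to $\psi(v)=\mu h(v)+\gamma_c$. The limit system is non-singular because $h(a_i)\ne h(b_i)$. Its solution has $\mu=i$, and $\gamma_c$ is the minimum in (4).

So for small $\varepsilon$ the points of $T_{i,k}$ are affinely independent, and the solution is close to this limit. By (4), $f$ is then positive at all other vertices of colour $c\ne k$. At $s$, at $t$ and at the vertices of colour $k$, the value of $f$ tends to $+\infty$. Hence $T_{i,k}$ is a facet.

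Now let $i=1$. Let $h_c$ be the height of the vertex of colour $c$ in $\sigma_1$, which is the lowest vertex of that colour. Put
$$f=z-\sum_c h_cy_c+\lambda y_k,\qquad \lambda=\sum_c\bigl(h_c-h(s)\bigr)>0 .$$
At $\varepsilon=0$, this function vanishes on the affinely independent points of $T_{1,k}$ and is positive at all other vertices. So $T_{1,k}$ is a facet for small $\varepsilon$ too. The case $i=m$ is symmetric.

Every ridge of one of these facets lies in two of them. Since the dual graph of a polytope is connected, the convex hull has no other facets, and so it realizes $P$. $\Box$

*Proof of Theorem 2:* Proposition 10 shows that 1 implies 2. Since LP digraphs have the shelling property, 2 implies 3. Proposition 9 shows that 3 implies 1. $\Box$

## 5 Construction of hard instances

The reduction has three steps. We first encode a formula as an ordering problem on quadrilaterals in the plane. A lifting operation turns this into the completion of a partial shelling in dimension 4. A bipyramid operation then places the completion problem at a single vertex of a polytopal digraph.

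### 5.1 Quadrilateral systems

**Definition 11.** A *quadrilateral system* is a finite set of topological quadrilaterals in the plane, any two of which meet in a common edge, a common vertex, or not at all. Each is labelled $[a,b\mid x,y]$, where $a,x,b,y$ are its vertices in cyclic order. Some are designated as *ears*, subject to two conditions:

- the vertex $y$ of an ear, called its *tip*, lies in no other quadrilateral;
- the quadrilaterals that are not ears are pairwise disjoint.

An ordering of the vertices *violates* $[a,b\mid x,y]$ if both $x$ and $y$ precede both $a$ and $b$. A *solution* is an ordering that lists all tips first and violates no quadrilateral.

Writing $<$ for the ordering, an ear imposes exactly the condition $\min(a,b)<x$. We denote the ear by this condition.

**Proposition 12.** It is NP-hard to decide whether a quadrilateral system has a solution.

*Proof:* As in [13], we start from a planar satisfiability problem. Satisfiability is NP-complete for formulas with planar incidence graph in which each clause has two or three literals, and each variable occurs twice with one sign and once with the other [4].

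Given such a formula, replace each occurrence of a literal $\ell$ by a new variable $q$, and add the clause $\bar q\vee\ell$. This preserves satisfiability and planarity. Each new variable occurs once with each sign, and each clause now contains at most one original variable.

*Wires.* A wire $u\to v$ consists of a hexagon $v_0v_1\dots v_5$ with $v_0=v_6=u$ and $v_3=v$, together with the five ears
$$\min(v_{i-1},v_{i+1})<v_i\qquad(1\le i\le5).$$
All its vertices other than $u,v$ are new. We draw the ears with odd $i$ inside the hexagon and the other two outside. Then $u$ and $v$ lie on the outer boundary, and no ear contains both. So a wire can replace any arc from $u$ to $v$ in a drawing, and each of its ears meets a quadrilateral outside the wire in at most one vertex.

In a solution, none of $v_1,\dots,v_5$ can be the first vertex of the hexagon, so $u<v$. Conversely, if $u<v$, inserting $v_1,v_2,v_5,v_4$ directly after $u$ satisfies all five ears. A wire therefore imposes exactly the condition $u<v$. Its role is similar to that of the modified Bing's houses in [7, 13].

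*Variables.* A variable gets two vertices, named by its literals $\ell,\bar\ell$. We add two ears and four wires:
$$\min(e,\bar e)<p,\quad \min(e',\bar e')<p',\qquad \ell\to e,\quad \ell\to e',\quad\bar\ell\to\bar e,\quad\bar\ell\to\bar e'.$$
These form a ring $\ell,e,p,\bar e,\bar\ell,\bar e',p',e'$, and we draw the two ears inside it. Thus $\ell,p,\bar\ell,p'$ appear on the outer boundary in this cyclic order. The four consecutive pairs in this list are called *ports*. Each literal lies in two ports. They have opposite *hands*, meaning that the literal comes first clockwise in one and second in the other.

*Clauses.* A clause $\ell_1\vee\dots\vee\ell_r$ gets $r$ disjoint quadrilaterals $[a_j,b_j\mid x_j,y_j]$, which are not ears, and the wires
$$x_j\to b_j,\qquad y_j\to b_j,\qquad y_j\to a_{j+1}\qquad(j \bmod r).$$
The sides $a_jy_j$ and the wires $y_j\to a_{j+1}$ form a ring. We draw the quadrilaterals outside it, and run the other wires alongside the sides $x_jb_j$ and $y_jb_j$. Then $a_1,x_1,\dots,a_r,x_r$ appear on the outer boundary in this cyclic order.

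*Connections.* Each occurrence $\ell_j$ gets its own port $\{\ell_j,p_j\}$ and the two wires
$$p_j\to a_j,\qquad x_j\to\ell_j .$$
They run side by side along the corresponding edge of the incidence graph. No crossings arise provided that two conditions hold:

- the ports used at each variable respect the cyclic order of its occurrences;
- the ports used by each clause all have the same hand.

Indeed, we then use the clause gadget or its mirror image according to that hand, numbering its literals accordingly.

At an original variable, either cyclic order of the three occurrences can be achieved by exchanging the two ports of the repeated literal. This prescribes the hand of at most one occurrence in each clause. At a new variable there is only one cyclic order, and the hand of each occurrence is free. So both conditions can be met, and we obtain a quadrilateral system in polynomial time.

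Suppose the system has a solution. Call a literal $\ell$ true if $\bar\ell<\ell$. In a given clause, choose $j$ so that $a_j$ is the last of $a_1,\dots,a_r$. Since $b_j$ follows both $x_j$ and $y_j$, the vertex $a_j$ must precede one of them. It cannot precede $y_j$, because $y_j<a_{j+1}$. Hence
$$\min(\ell_j,\bar\ell_j)<p_j<a_j<x_j<\ell_j ,$$
and $\ell_j$ is true. So the formula is satisfiable.

Conversely, take a satisfying assignment. Shift the indices of each clause cyclically so that $\ell_r$ is true. After the tips, list:

1. the vertices $x_1,\dots,x_{r-1},y_r$ of every clause;
2. the false literals;
3. those of the vertices $e,e',\bar e,\bar e'$ that are wired from false literals, and then all $p,p'$;
4. for each clause, $a_1,y_1,a_2,\dots,y_{r-1},a_r,x_r$ in this order;
5. the true literals;
6. the remaining vertices $e,e',\bar e,\bar e'$, and all $b_j$.

Every wire points forwards, the ears of the variables are satisfied, and each $a_j$ precedes $x_j$ or $y_j$. Inserting the remaining vertices of the wires gives a solution. $\Box$

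### 5.2 Lifting operation

**Proposition 13.** From a quadrilateral system one can construct in polynomial time a simplicial 4-polytope $Q$ and a sequence $q_1,\dots,q_k$ of distinct vertices of $Q$ with the following properties.

(a) Each set $\{q_1,\dots,q_j\}$, $1\le j\le k$, is trivial.

(b) The sequence extends to a good ordering if and only if the system has a solution.

*Proof:* Let $\Gamma$ consist of two disjoint copies $\Gamma_1,\Gamma_2$ of the system.

*A 3-polytope.* Join a new centre in each quadrilateral to its four corners. Add edges until the plane graph is a simplicial triangulation of the sphere. Stellarly subdivide every triangle, and then every edge, of this triangulation that does not lie in a quadrilateral. Finally, delete the centres of the quadrilaterals.

The faces of the resulting map are triangles and the quadrilaterals of $\Gamma$. Each triangle has at most two vertices in $\Gamma$, and if it has two, they span an edge of $\Gamma$. So any two faces meet in an edge, a vertex, or not at all, and no edge joins $\Gamma_1$ to $\Gamma_2$.

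By Steinitz's theorem this map is the boundary of a 3-polytope $R$. Rational coordinates can be computed in polynomial time [14, Part IV]. We put the origin in the interior of $R$.

*A 4-polytope.* The diagonals of a face $[a,b\mid x,y]$ cross at a point $c=\alpha a+\beta b=\xi x+\eta y$, where the coefficients are positive and $\alpha+\beta=\xi+\eta=1$. Define $h$ on $V(R)$ as follows. Put $h(a)=h(b)=1$ for each quadrilateral that is not an ear, put $h(y)=-1/\eta$ for the tip of each ear, and put $h=0$ elsewhere. Then every quadrilateral satisfies

$$h^+:=\alpha h(a)+\beta h(b)\;>\;\xi h(x)+\eta h(y)=:h^- . \tag{5}$$

Let $Q\subset\mathbb R^3\times\mathbb R$ be the convex hull of $N=(0,1)$, $S=(0,-1)$ and the points $(u,\varepsilon h(u))$ for $u\in V(R)$. Let $\Sigma^+$ and $\Sigma^-$ be the triangulations of the boundary of $R$ that use all diagonals $ab$ and all diagonals $xy$, respectively. We claim that for small $\varepsilon>0$ the facets of $Q$ are:

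- the tetrahedra $abxy$, one for each quadrilateral;
- the cones from $N$ over the triangles of $\Sigma^+$;
- the cones from $S$ over the triangles of $\Sigma^-$.

The lifted vertices of a quadrilateral are affinely independent by (5), and they are the only vertices in a vertical supporting hyperplane. This gives the first kind.

Central projection from $N$ to $\mathbb R^3\times\{0\}$ sends $S$ to the origin and the lift of $u$ to $u/(1-\varepsilon h(u))$. So $Q/N$ is a small perturbation of $R$. The ray through $c$ meets the perturbed segments $ab$ and $xy$ at $c/(1-\varepsilon h^+)$ and $c/(1-\varepsilon h^-)$. By (5) the first point is farther out, so the boundary of $Q/N$ is $\Sigma^+$. Reversing signs shows that the boundary of $Q/S$ is $\Sigma^-$.

Each triangle of a listed tetrahedron lies in two listed tetrahedra, so the list is complete. The claim depends on the signs of polynomially many determinants, each affine in $\varepsilon$. Hence a suitable rational $\varepsilon$ can be found in polynomial time.

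*Trivial sets.* For $U\subseteq V(R)$ we claim that

$$U\cup\{N\}\text{ is trivial}\iff\text{no quadrilateral has }x,y\in U\text{ and }a,b\notin U. \tag{6}$$

The complex $Q[U\cup\{N\}]$ contains the cone from $N$ over $\Sigma^+[U]$. Its other faces are the sets $\{x,y\}\cup\tau$, where $[a,b\mid x,y]$ has $x,y\in U$ and $\tau\subseteq\{a,b\}\cap U$. The chain complex relative to the cone is a direct sum over these quadrilaterals. A summand has non-zero homology exactly when $\{a,b\}\cap U=\emptyset$. This proves (6).

Let $q_1=N$, and let $q_2,\dots,q_k$ list the tips and the vertices of $R$ outside $\Gamma$. None of these is the vertex $x$ of a quadrilateral, so (a) follows from (6).

If the system has a solution, append the remaining vertices of $\Gamma_1$ in the order of that solution. Do the same for $\Gamma_2$, and finish with $S$. This ordering is good by (6) and Lemma 7(b).

Conversely, take a good ordering that extends $q_1,\dots,q_k$. By Lemma 7(a) and (2), the set of vertices after $S$ is empty or connected. It therefore misses one of the two copies, say $\Gamma_1$. If a quadrilateral of $\Gamma_1$ were violated, the initial segment ending at the later of $x,y$ would avoid $S$, and by (6) it would not be trivial. This contradicts Lemma 7(a). So the ordering restricts to a solution on $\Gamma_1$. $\Box$

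### 5.3 Bipyramid operation

Let $\operatorname{bp}(P)$ be the bipyramid over a simplicial $d$-polytope $P$, with apexes $v$ and $w$. It is a simplicial $(d+1)$-polytope. Its vertex figures at $v$ and $w$ are $P$. For $d\ge2$, its vertex figure at $u\in V(P)$ is $\operatorname{bp}(P/u)$.

**Lemma 14.**

(a) Every ordering of the vertices of $\operatorname{bp}(P)$ that starts with $v$ and ends with $w$ is good.

(b) If $u_1,\dots,u_n$ is a good ordering for $P$ and $1\le j<n$, then $u_1,\dots,u_j,v,w,u_{j+1},\dots,u_n$ is a good ordering for $\operatorname{bp}(P)$.

*Proof:* For $d=1$ the bipyramid is a quadrilateral, and both claims are immediate. For $d\ge2$ we verify (1) by induction. It always holds at the last vertex.

(a) For $u\in V(P)$, the set $N^-(u)$ contains $v$ but not $w$. So it is initial in $\operatorname{bp}(P/u)$ by induction.

(b) The set $N^-(v)=N^-(w)=\{u_1,\dots,u_j\}$ is initial in $P$. For $1<i<n$, let $X$ be the set of earlier neighbours of $u_i$ in $P$. It is initial in $P/u_i$, and it is a proper segment by (1) and Lemma 7(a). By induction, both $X$ and $X\cup\{v,w\}$ are initial in $\operatorname{bp}(P/u_i)$. One of these two sets is $N^-(u_i)$. $\Box$

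**Proposition 15.** Fix $d\ge5$. Let $Q$ be a simplicial 4-polytope, and let $q_1,\dots,q_k$ satisfy Proposition 13(a). One can construct in polynomial time a simplicial $d$-polytope $P_d$ and an acyclic USO $G(P_d)$ with the Holt-Klee property, such that $G(P_d)$ has the shelling property if and only if $q_1,\dots,q_k$ extends to a good ordering for $Q$.

*Proof:* Let $C=V(Q)\setminus\{q_1,\dots,q_k\}$. This set is non-empty, since $V(Q)$ is not trivial. Put $P_5=\operatorname{bp}(Q)$, and order its vertices as
$$q_1,\dots,q_k,\quad v,\quad C\text{ in any order},\quad w .$$
Recursively, put $P_{i+1}=\operatorname{bp}(P_i)$ and insert the two new apexes directly after $q_1$. Let $G(P_d)$ be the resulting orientation.

Every vertex other than $q_1$ has an earlier neighbour, and every vertex other than $w$ has a later one. Since $q_1$ and $w$ are adjacent, Lemma 5 shows that $G(P_d)$ is a USO with the Holt-Klee property.

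Suppose the sequence extends to a good ordering for $Q$. We verify (1) for $P_5$.

- At $v$ it holds because $\{q_1,\dots,q_k\}$ is initial in $Q$. At $w$ it holds because $w$ is last.
- At a vertex of $C$, the earlier neighbours include $v$ but not $w$, so Lemma 14(a) applies.
- At $q_i$ with $i>1$, the set $N^-(q_i)$ is a proper initial segment of a good ordering for $Q/q_i$. So Lemma 14(b) applies.

Thus the ordering for $P_5$ is good. By Lemma 14(b), so is the ordering for $P_d$.

Conversely, suppose the ordering for $P_d$ is good. The vertex figure $Q'=P_d/v$ is obtained from $Q$ by taking bipyramids $d-5$ times, and $N^-(v)=V(Q')\setminus C$. By (1), some good ordering for $Q'$ ends with the vertices of $C$.

By Lemma 7(a) and (2), every non-empty final segment of this ordering of $C$ is trivial in $Q'$. It induces the same subcomplex in $Q$, so it is trivial there too. Append this ordering of $C$ to $q_1,\dots,q_k$. By the hypothesis and (2), all proper initial segments are trivial in $Q$. The ordering is therefore good by Lemma 7(b). $\Box$

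### 5.4 Proofs of Theorem 3 and Corollary 4

Let $d\le4$. By Lemma 7, it suffices to take one topological sort and compute the rational homology of its initial segments. This takes polynomial time.

For any fixed $d$ the problem is in NP. A certificate unfolds the recursion (1). It gives an ordering of the iterated vertex figure for each sequence of fewer than $d$ distinct vertices that spans a face. There are $O(|V|^d)$ such sequences.

For $d\ge5$, NP-hardness follows from Propositions 12, 13 and 15. The other conditions in Definition 1 can be checked in polynomial time by Lemma 5 and a maximum flow computation. This proves Theorem 3.

Part 1 of Corollary 4 is the polar form of Theorem 3. For part 2, the proof of Lemma 7(b) shows that $q_2,\dots,q_k$ in Proposition 13 satisfy (1). So $q_1,\dots,q_k$ corresponds to a partial shelling of the simple polytope $Q^*$, and Propositions 12 and 13 give NP-hardness. A completed ordering is a certificate, which can be checked by Lemma 7. $\Box$

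## 6 Concluding remarks

A simplicial polytope that carries an X-type graph can be recognized by counting its edges. Recognizing the X-type graphs themselves is coNP-complete from dimension 5 on. Homology does not detect the failure in our hard instances. Every proper initial segment of the ordering for $P_5$ either lies in $q_1,\dots,q_k$ or induces a cone with apex $v$, and so is trivial. In particular, Lemma 7(b) is false for $d=5$.

Two questions remain open. Theorem 2 covers only simplicial polytopes, and a description of all polytopes without X-type graphs would have to include the simple polytopes as well as the stacked ones. Also, our reduction does not claim to produce LP digraphs from satisfiable formulas. We do not know whether it is NP-hard, in some fixed dimension, to distinguish LP digraphs from X-type graphs.
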